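# Kashin's subspaces spanned by heavy-tailed random matrices: sharp estimates and the moment threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $N\times n$ matrix, $n<N\le 2n$, with i.i.d. centered entries of variance 1, and let $d=N-n$. Without any further moment assumption, we show that the minimum of $\|Ax\|_1$ over the Euclidean sphere has order $d/\sqrt{\log(eN/d)}$ in probability. In contrast, the distance between the $\ell_1^N$ and $\ell_2^N$ norms on $A\mathbb R^n$ depends on the tails. If $d/\log N\to\infty$, it has the optimal Garnaev–Gluskin order in probability if and only if the entries have a weak fourth moment. For tails of order $t^{-\alpha}$ with $2<\alpha<4$, its order in probability is $\min\{\sqrt N,\,N^{2/\alpha}\sqrt{\log(eN/d)/d}\}$.

**Résumé.** Soit $A$ une matrice $N\times n$, $n<N\le2n$, à coefficients i.i.d. centrés de variance 1, et soit $d=N-n$. Le minimum de $\|Ax\|_1$ sur la sphère est, en probabilité, de l'ordre de $d/\sqrt{\log(eN/d)}$. Lorsque $d/\log N\to\infty$, l'image de $A$ atteint en probabilité la borne de Garnaev et Gluskin, à une constante près, si et seulement si les coefficients ont un moment faible d'ordre quatre.

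## 1. Introduction

Let $\xi$ be a real random variable with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. Let $A=(a_{ij})$ be an $N\times n$ matrix of independent copies of $\xi$, where $n<N\le2n$. Set
$$d=N-n,\qquad \delta=d/n,\qquad L=\log(eN/d),\qquad M=\max_{i,j}|a_{ij}|,\qquad E=A\mathbb R^n .$$
We study the quantities
$$\lambda(A)=\min_{\|x\|_2=1}\|Ax\|_1,\qquad \Delta(E)=\sup_{y\in E\setminus\{0\}}\frac{\sqrt N\,\|y\|_2}{\|y\|_1}.$$
The letters $c,C$ denote positive constants depending only on $\mu=\mathbb E|\xi|$. The letter $K$ denotes constants that may also depend on a probability level $\varepsilon$. Their values may change between occurrences.

For subgaussian $\xi$, Rudelson [16] proved that $\lambda(A)\gtrsim\delta^2n$ and $\Delta(E)\lesssim\delta^{-2}$ with high probability. The smallest singular value $\sigma_n(A)$ is now known to be at least of order $d/\sqrt N$. Rudelson and Vershynin [17] showed this for subgaussian entries, and Livshyts [11] for entries of finite variance; see also [14,21]. Applying these results to the submatrices with $cd/L$ rows removed gives $\lambda(A)\gtrsim d^{3/2}/\sqrt{NL}$ for $d\ge C\log N$. This misses the true order by a factor $\sqrt\delta$. The resulting bound on $\Delta(E)$ is larger than the one below by a factor $1/\delta$.

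In this Note we determine how far the subgaussian assumption of [16] can be relaxed, with the sharp dependence on $\delta$. The answer is different for the two quantities.

**Theorem 1.1.** *If $d\ge C\log N$, then with probability at least $1-Ce^{-cd}$,*
$$\lambda(A)\ge \frac{cd}{\sqrt L}\qquad\text{and}\qquad \Delta(E)\le C\|A\|\sqrt{\frac Ld}.$$

The second theorem covers all $d\ge1$ and supplies the opposite bounds, for every law of $\xi$.

**Theorem 1.2.** *For every $\varepsilon\in(0,1)$ there is $K=K(\varepsilon,\mu)$ such that, if $N\ge K$ and $n<N\le2n$, then with probability at least $1-\varepsilon$,*
$$K^{-1}\frac d{\sqrt L}\le\lambda(A)\le K\frac d{\sqrt L}, \tag{1}$$
$$K^{-1}\min\Big\{\sqrt N,\ (\sqrt N+M)\sqrt{L/d}\Big\}\le\Delta(E)\le K\min\Big\{\sqrt N,\ \|A\|\sqrt{L/d}\Big\}. \tag{2}$$

The two sides of (2) agree up to constants whenever $\|A\|\lesssim\sqrt N+M$. This holds in probability under a weak fourth moment and for power tails. We do not claim that they agree for every law. Also, unlike [16], we do not track how the failure probability decreases when the thresholds are relaxed.

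Heavy tails do little harm in Theorem 1.1 because its proof relies mostly on small ball estimates. In particular, an upper bound for the diagonal of the projection onto $E^\perp$ follows from a lower bound for a positive quadratic form. For Theorem 1.2 we show that $E^\perp$ contains no flat vectors. By duality, any column of $A$ can then be largely cancelled in $\ell_1$ by the other columns, which exposes its largest entry.

## 2. Tails of the entries and Kashin's subspaces

Kashin [4] showed that $\Delta$ stays bounded on suitable subspaces of any fixed proportional codimension. Garnaev and Gluskin [2] found the optimal order: every subspace $E\subset\mathbb R^N$ of codimension $d$ satisfies
$$\Delta(E)\ge c\min\big\{\sqrt N,\sqrt{NL/d}\big\}, \tag{3}$$
and Gaussian subspaces attain this bound up to a constant. For ranges of more general random matrices, [10] gives a bound exponential in $1/\delta$, under assumptions on the moments and on the operator norm. Polynomial bounds for sign and subgaussian matrices were obtained in [1,16]; see the survey [18].

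To apply our theorems we need an estimate of $\|A\|$. The role of the weak fourth moment for the operator norm is classical [20].

**Lemma 2.1.** *If $\mathbb P(|\xi|>t)\le bt^{-\alpha}$ for all $t\ge1$, where $2<\alpha\le4$, then $\mathbb E\|A\|\le C_{b,\alpha}N^{2/\alpha}$.*

*Proof.* By Seginer's theorem [19], $\mathbb E\|A\|$ is at most an absolute constant times the expected largest Euclidean norm of a row or a column. We treat the rows; the columns are handled in the same way. Constants in this proof depend on $b,\alpha$.

Put $\tau=N^{2/\alpha}\ge\sqrt N$. The sum of $a_{ij}^2$ over all entries with $|a_{ij}|>\tau$ has expectation at most $CN^2\tau^{2-\alpha}=C\tau^2$. The variable $\zeta=\xi^2\mathbf 1_{|\xi|\le\tau}$ satisfies
$$\mathbb E\zeta\le1,\qquad \mathbb E\zeta^2\le C\tau^4N^{-2}\log N,\qquad \mathbb E\zeta^4\le C\tau^8N^{-2}.$$
So a sum of at most $N$ independent copies of $\zeta-\mathbb E\zeta$ has fourth moment at most $C\tau^8/N$. The largest of the $N$ truncated sums of squares therefore has expectation at most $N+C\tau^2$. ∎

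**Corollary 2.2.** *Fix the law of $\xi$, and let $n=n(N)$ satisfy $n<N\le2n$ and $d/\log N\to\infty$. Then $\Delta(E)/\sqrt{NL/d}$ is bounded in probability as $N\to\infty$ if and only if*
$$\sup_{t>0}\,t^4\,\mathbb P(|\xi|>t)<\infty .$$

*Proof.* Sufficiency follows from Theorem 1.1 and Lemma 2.1.

Conversely, suppose that $b_k=t_k^4\mathbb P(|\xi|>t_k)\to\infty$, and take $N=\lceil t_k^2b_k^{-1/4}\rceil$. Since $b_k\le t_k^2$, we have $N\to\infty$. Moreover, $Nn\,\mathbb P(|\xi|>t_k)\ge b_k^{1/2}/2$ and $t_k/\sqrt N\to\infty$. Hence $M/\sqrt N\to\infty$ in probability along this sequence. By (2), with probability $1-\varepsilon$ the ratio in question is at least $K^{-1}\min\{\sqrt{d/L},M/\sqrt N\}$, which tends to infinity. ∎

Thus the threshold is the same in all codimensions $d\gg\log N$. Kernels of $d\times N$ matrices with i.i.d. entries behave differently. For them, no fixed number of bounded moments guarantees the optimal order when $d$ is a power of $\log N$ [7, Theorem C′ and Lemma 2.1].

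**Corollary 2.3.** *Assume that $\mathbb P(|\xi|>t)\asymp t^{-\alpha}$ as $t\to\infty$, where $\alpha>2$. For large $N$ and all $n<N\le2n$, with probability at least $1-\varepsilon$,*
$$\Delta(E)\asymp\min\Big\{\sqrt N,\ N^{\max(1/2,\,2/\alpha)}\sqrt{L/d}\Big\}.$$
*The constants depend only on $\varepsilon$ and the law of $\xi$.*

This follows from (2), Lemma 2.1, and the fact that $M\gtrsim N^{2/\alpha}$ in probability. For example, let $2<\alpha<4$. Then the distortion has order $N^{2/\alpha-1/2}$ when $N=2n$. It has the worst possible order $\sqrt N$ as soon as $d\le N^{4/\alpha-1}\log N$.

## 3. Proof of Theorem 1.1

We assume that $N$ is large. To allow passage to submatrices, in this section, in Lemma 4.1 and in Proposition 4.2 we require only $n<N\le3n$. We write $A_S$ for the matrix formed by the rows with indices in $S$.

For $1\le D\le N$ put
$$L_D=\log(eN/D),\qquad s(D)=\lfloor c_0D/L_D\rfloor .$$
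The constant $c_0$ is chosen small, and then $C_0$ is chosen large, so that $s=s(D)\ge1$ for $D\ge C_0\log N$. In this range
$$(5eN/2s)^{2s}\le e^{c'D},\qquad\text{where } c'\to0\text{ as }c_0\to0. \tag{4}$$
All union bounds over sets of at most $2s$ rows use (4).

We use Talagrand's inequality [8] in the following form. If $f\ge0$ is a convex $b$-Lipschitz function of independent signs, then $\mathbb P(|f-(\mathbb Ef^2)^{1/2}|>t)\le Ce^{-ct^2/b^2}$.

**Lemma 3.1.** *Let $X$ have independent centered coordinates of variance 1, with $\mathbb E|X_i|\ge\mu/3$. If $0\preceq T\preceq I$, then*
$$\mathbb P(\langle TX,X\rangle\le c\operatorname{tr}T)\le Ce^{-c\operatorname{tr}T}.$$

*Proof.* Let $Y=X-X'$, where $X'$ is an independent copy. Then $\mathbb E|Y_i|\ge\mu/3$ and $\mathbb EY_i^2=2$. The Paley–Zygmund and Chebyshev inequalities give $\mathbb P(a\le|Y_i|\le b)\ge p_0$, with $a,b,p_0>0$ depending only on $\mu$.

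Let $I=\{i:a\le|Y_i|\le b\}$. By Chernoff's inequality, $\sum_{i\in I}T_{ii}\ge p_0\operatorname{tr}T/2$ outside an event of probability $e^{-c\operatorname{tr}T}$. Condition on all $|Y_i|$ and on the signs outside $I$. Then $f=\|T^{1/2}Y\|_2$ is a convex $b$-Lipschitz function of the remaining signs, and $\mathbb Ef^2\ge a^2\sum_{i\in I}T_{ii}$. Apply Talagrand's inequality, and use
$$\mathbb P(\|T^{1/2}X\|_2\le r)^2\le\mathbb P(\|T^{1/2}Y\|_2\le2r).\qquad∎$$

The same symmetrization shows that
$$\sup_z\mathbb P(|\xi-z|\le c)\le1-c. \tag{5}$$
Lemma 3.1 applies to coordinates of the form $\sum_j z_j\xi_j$ with $\|z\|_2=1$. Indeed, symmetrization and the inequalities of Khinchin and Jensen give
$$\mathbb E\Big|\sum z_j\xi_j\Big|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum z_j^2\xi_j^2\Big)^{1/2}\ge\mu/3 .$$

The next proof uses boxes adapted to the column norms, an idea from [14,11].

**Lemma 3.2.** *There is $\theta=\theta(\mu)>0$ with the following property. Let $P$ be an orthogonal projection of rank $m$ in $\mathbb R^p$. Let $W$ be a $p\times k$ matrix of independent copies of $\xi$, with $k\le\theta m$. With probability at least $1-Ce^{-cm}$,*
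$$\|PWz\|_2\ge c\sqrt m\,\|z\|_2\quad\text{for all }z .$$

*Proof.* For a small $\gamma=\gamma(\mu)<1/2$, set
$$U=\{u\in\mathbb R^k:\ 1/2\le\|u\|_2\le3/2,\ \|PWu\|_2\le2\gamma\sqrt m\}.$$
By Lemma 3.1, $\mathbb E\operatorname{vol}U\le(C/\sqrt k)^ke^{-cm}$. The numbers $w_j=\max(1,\|PWe_j\|_2/\sqrt m)$ are independent with $\mathbb Ew_j^2\le2$, so $\mathbb E\prod_j w_j\le2^k$.

Suppose that $\|PWz\|_2\le\gamma\sqrt m$ for some unit vector $z$. Let $h$ be uniform in the box $\{|h_j|\le\gamma/(w_j\sqrt k)\}$. Then $\|h\|_2\le\gamma$ and $\mathbb E_h\|PWh\|_2^2\le\gamma^2m/3$. Hence $z+h\in U$ with probability at least $2/3$, and
$$\operatorname{vol}(U)\prod_jw_j\ge\tfrac23(2\gamma/\sqrt k)^k .$$
Apply Markov's inequality to the square root of the left side, and then the Cauchy–Schwarz inequality. The last event has probability at most $C^ke^{-cm/2}$, which suffices for small $\theta$. ∎

Part (i) of the next lemma is the reduction to blocks of columns from [17]. Part (ii) replaces subgaussian upper tail estimates.

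**Lemma 3.3.** *Let $d\ge C_0\log N$, and let $B=A_{S^c}$ for a fixed $S$ with $|S|\le d/2$. Each of the following holds with probability at least $1-Ce^{-cd}$.*

*(i) $\|Bx\|_2\ge cdN^{-1/2}\|x\|_2$ for all $x$.*

*(ii) Given a random vector $a\in\mathbb R^n$, independent of $B$, with independent centered coordinates of variance 1,*
$$\|a\|_B:=\sup\{\langle a,x\rangle:\|Bx\|_2\le1\}\le C(\|a\|_2+\sqrt N)/\sqrt d .$$

*Proof.* Put $k=\lfloor\theta d/2\rfloor$. Fix a set $J$ of at most $k$ columns. Condition on the other columns, and project onto the orthogonal complement of their span, which has dimension at least $d/2$. By Lemma 3.2, with probability $1-Ce^{-cd}$,
$$\|x_J\|_2\le C\|Bx\|_2/\sqrt d\quad\text{for all }x. \tag{6}$$
Since $d\ge C_0\log N$, with probability $1-Ce^{-cd}$ this holds for all blocks of any fixed partition into such sets. Summing the squares over $\lceil n/k\rceil$ blocks gives (i).

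For (ii), first fix $b\in\mathbb R^n$. Order the coordinates by decreasing $|b_j|$, and split them into consecutive blocks $J_1,J_2,\dots$ of size $k$, the last possibly smaller. Condition on a matrix $B$ satisfying (6) for all these blocks. Then $\|\cdot\|_B$ is a Hilbert norm and $\|e_j\|_B\le C/\sqrt d$ for all $j$.

Let $\epsilon_j$ be independent signs. By (6), the block $J_1$ contributes at most $C\|b\|_2/\sqrt d$ to $\|(\epsilon_jb_j)\|_B$. The function $f=\|\sum_{j\notin J_1}\epsilon_jb_je_j\|_B$ satisfies $\mathbb Ef^2\le C\|b\|_2^2/d$. The square of its Lipschitz constant is
$$\sup_{\|Bx\|_2\le1}\sum_{j\notin J_1}b_j^2x_j^2\le\frac Cd\sum_{l\ge2}\max_{j\in J_l}b_j^2\le\frac{C\|b\|_2^2}{kd}.$$
Talagrand's inequality now gives $\|(\epsilon_jb_j)\|_B\le C_1\|b\|_2/\sqrt d$ with probability $1-Ce^{-cd}$ over $B$ and the signs.

Let $a'$ be an independent copy of $a$. Conditioning on the absolute values of the coordinates of $a-a'$, we get
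$$\mathbb P\big(\|a-a'\|_B>C_1\|a-a'\|_2/\sqrt d\big)\le Ce^{-cd}. \tag{7}$$
Fix $B$ with $\max_j\|e_j\|_B\le C/\sqrt d$; the other matrices have probability at most $Ce^{-cd}$. With probability at least $1/2$ over $a'$, both $\|a'\|_B\le2C\sqrt{N/d}$ and $\|a'\|_2\le2\sqrt N$. For such $a'$, failure of (ii) with a large enough constant implies the event in (7). This proves (ii). ∎

For a $p\times q$ matrix $B$ and $\eta>0$, set
$$Q_B=\eta^2(BB^T+\eta^2I)^{-1},\qquad T_B=\eta^2(B^TB+\eta^2I)^{-1}.$$
Both lie between $0$ and $I$. We recall four standard facts.

(a) $\langle Q_By,y\rangle=\min_u(\|y-Bu\|_2^2+\eta^2\|u\|_2^2)$, and the minimizer is linear in $y$. In particular, $Q_B$ increases with $\eta$ and dominates the projection onto $\ker B^T$.

(b) $\operatorname{tr}Q_B=\operatorname{tr}T_B+p-q$.

(c) Deleting $k$ columns increases $Q_B$, and raises its trace by at most $k$. Deleting rows increases $T_B$.

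(d) Let $X$ be column $j$ and $r$ be row $i$. Let $B'$ and $B''$ be the matrices obtained by deleting $X$ and $r$, respectively. Then
$$(T_B)_{jj}=\frac{\eta^2}{\eta^2+\langle Q_{B'}X,X\rangle},\qquad (Q_B)_{ii}=\frac{\eta^2}{\eta^2+\langle T_{B''}r,r\rangle}.$$

The next lemma is related to upper bounds for intermediate singular values [13] and to delocalization of null vectors [12].

**Lemma 3.4.** *Let $d\le D\le N$ and $\eta=D/\sqrt N$. With probability at least $1-Ce^{-cD}$, we have $\operatorname{tr}T_A\ge cD$. If $D\ge C_0\log N$, then with probability at least $1-Ce^{-cD}$ we also have $\max_i(Q_A)_{ii}\le CD/N$.*

*Proof.* Put $\tau=\operatorname{tr}T_A$ and $k=\lceil D/3\rceil$. Split the columns $X_j$ into blocks of sizes between $k$ and $2k$. Let $Q^J$ be the matrix $Q_B$ for $B$ obtained from $A$ by deleting the columns in $J$. For a block $J$, facts (b) and (c) give $\operatorname{tr}Q^J\le\tau+3D$.

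Given the columns outside $J$, the variables $\langle Q^JX_j,X_j\rangle$, $j\in J$, are independent with mean $\operatorname{tr}Q^J$. By the inequalities of Markov and Hoeffding, at least half of them are at most $4\operatorname{tr}Q^J$, except with probability $e^{-cD}$. The expected number of columns in exceptional blocks is at most $ne^{-cD}$. So with probability $1-2e^{-cD}$, at least $n/4$ indices satisfy
$$\langle Q^{\{j\}}X_j,X_j\rangle\le4\tau+12D.$$
By (d) and $\eta^2\le D$,
$$\tau\ge\frac n4\cdot\frac{\eta^2}{4\tau+13D}\ge\frac{D^2}{12(4\tau+13D)},$$
whence $\tau\ge cD$.

Now let $B$ be $A$ without its $i$-th row $r$. By (c), $\operatorname{tr}T_B\ge cD$ with probability $1-Ce^{-cD}$. Since $r$ is independent of $B$, Lemma 3.1 gives $\langle T_Br,r\rangle\ge cD$ with probability $1-Ce^{-cD}$. Then $(Q_A)_{ii}\le CD/N$ by (d). Take the union bound over $i$. ∎

We pass from $\ell_2$ to $\ell_1$ by Maurey's empirical method. For its use with kernels of heavy-tailed matrices, see [7, Lemma 2.7] and the references there.

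**Lemma 3.5.** *Let $\eta>0$, let $s\ge1$ be an integer, and let $\beta\in\{0,1\}$. Assume that $\max_i(Q_A)_{ii}\le q$, and that a seminorm $\phi$ satisfies*
$$\phi(z)\le\|A_{S^c}z\|_2+\beta\eta\|z\|_2\quad\text{for all }z\text{ and all }|S|\le s .$$
*Then $\phi(x)\le2\sqrt{q/s}\,\|Ax\|_1+\beta\eta\|x\|_2$ for all $x$.*

*Proof.* Let $y=Ax$; we may assume $y\ne0$. Let $\tilde y$ be the average of $s$ independent vectors, each equal to $\|y\|_1\operatorname{sign}(y_i)e_i$ with probability $|y_i|/\|y\|_1$. Write $\tilde y-y=Au+w$, where $u$ is the minimizer in (a). Since $\mathbb E\tilde y=y$, we have $\mathbb Eu=0$, and
$$\mathbb E(\|w\|_2^2+\eta^2\|u\|_2^2)=\mathbb E\langle Q_A(\tilde y-y),\tilde y-y\rangle\le q\|y\|_1^2/s .$$
Outside the support of $\tilde y$, the vector $A(x+u)$ equals $-w$. Therefore
$$\phi(x)\le\mathbb E\phi(x+u)\le\mathbb E\|w\|_2+\beta\eta(\mathbb E\|u\|_2+\|x\|_2),$$
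and the claim follows. ∎

*Proof of Theorem 1.1.* Let $s=s(d)$. For each $S$ with $|S|=s$, fix a $1/2$-net of the unit sphere of $\mathbb R^S$ with at most $5^s$ points. Apply Lemma 3.3 to each $S$, with $a=A^Ty$ for each $y$ in its net. Note that $\|a\|_2\le\|A\|$. Also, Lemma 3.1 applied to one column gives $\|A\|\ge c\sqrt N$ with probability $1-Ce^{-cN}$.

By (4), with probability $1-Ce^{-cd}$, for all these $S$ and all $z$,
$$\|z\|_2\le\frac{C\sqrt N}d\|A_{S^c}z\|_2,\qquad \|A_Sz\|_2\le\frac{C\|A\|}{\sqrt d}\|A_{S^c}z\|_2 .$$
Hence both seminorms
$$\phi_1(z)=\frac{cd}{\sqrt N}\|z\|_2,\qquad\phi_2(z)=\frac{c\sqrt d}{\|A\|}\|Az\|_2$$
satisfy the hypothesis of Lemma 3.5 with $\beta=0$. By Lemma 3.4 with $D=d$, we may take $q=Cd/N$. Thus $\phi_1(x)$ and $\phi_2(x)$ are at most $C\sqrt{L/N}\,\|Ax\|_1$ for all $x$. These are the two assertions of the theorem. ∎

## 4. Proof of Theorem 1.2

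It suffices to prove each of the four inequalities with a failure probability that, for large $N$, is at most a quantity tending to $0$ with $\varepsilon$.

**The lower bound in (1) and the upper bound in (2).** For $d\ge C_0\log N$ these follow from Theorem 1.1 and the trivial bound $\Delta(E)\le\sqrt N$.

Let $d<C_0\log N$, so that $L\ge\frac12\log N$. The upper bound in (2) follows from $\Delta(E)\le\sqrt N$ and $\|A\|\ge c\sqrt N$. For (1), we use Livshyts's theorem [11, Corollary 3]. It states that, under (5), for small $t>0$,
$$\mathbb P\big(\sigma_n(A)<t(\sqrt{N+1}-\sqrt n)\big)\le(Ct\log(1/t))^{d+1}+e^{-cN}.$$
So $\sigma_n(A)\ge d/(K\sqrt N)$ with probability $1-\varepsilon$.

Apply Lemma 3.4 with $D=C_0\log N$. By (a), we can write $Ax=Au+w$ with
$$\max(\|w\|_2,\eta\|u\|_2)\le\|Q_A^{1/2}Ax\|_2\le C\sqrt{L/N}\,\|Ax\|_1 .$$
Since $\eta\ge d/\sqrt N$, we obtain
$$\|x\|_2\le\|u\|_2+\|w\|_2/\sigma_n(A)\le K\frac{\sqrt L}d\|Ax\|_1 .$$
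This argument is also valid for $N\le3n$.

**Flat vectors in the kernel.** The remaining bounds rest on Proposition 4.2 below. It is an analogue, for $\ker A^T$, of the $\ell_1$-quotient property studied in [9,3,6]. Those papers concern subspaces spanned by independent vectors, which $\ker A^T$ is not. We combine a volume argument with a Gaussian small ball estimate, in the spirit of [5].

**Lemma 4.1.** *There is $\kappa=\kappa(\mu)\in(0,1)$ such that, for $d\ge C_0\log N$, the following holds with probability at least $1-Ce^{-cd}$. The space $F=\ker A^T$ has dimension $d$, and $\|v\|_\infty\le C\sqrt{d/N}\,\|v\|_2$ on $F$. Moreover, there is a seminorm $\psi$ on $F$ such that*
$$\psi(v)\le\min\big\{3\|v\|_2,\ \sqrt{N/L}\,\|v\|_\infty\big\},$$
$$\operatorname{vol}\{v\in F:\|v\|_2\le2,\ \psi(v)\le t\}\le(Ct^\kappa)^d\operatorname{vol}B_F\quad\text{for all }t>0,$$
*where $B_F$ is the Euclidean unit ball of $F$.*

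*Proof.* Let $P$ be the projection onto $F$. The first two assertions follow from Lemmas 3.3 and 3.4, since $P\preceq Q_A$.

Put $s=s(d)$. By Lemma 3.3(ii) and (4), we may assume the following. For every $z$ with support $S$ of size at most $2s$ and coordinates in $s^{-1/2}\{0,\pm1,\pm2\}$, and for every $x$,
$$|\langle z,Ax\rangle|\le C(\|A^Tz\|_2+\sqrt N\|z\|_2)\,\|A_{S^c}x\|_2/\sqrt d . \tag{8}$$
With probability $1-e^{-cN}$, the set $I$ of rows of norm at most $2\sqrt N$ has at least $N/2$ elements.

Let $y$ be uniform among the vectors with exactly $s$ nonzero coordinates, all in $I$ and equal to $\pm s^{-1/2}$. Then $\mathbb E_y\|A^Ty\|_2^2\le4N$ and $\mathbb E_y\|Py\|_2^2\le2d/N$. So at least half of these vectors satisfy
$$\|A^Ty\|_2\le4\sqrt N,\qquad\|Py\|_2\le3\sqrt{d/N}. \tag{9}$$
The support of $y$ meets a given $s$-element set in at least $s/2$ points with probability at most $(8s/N)^{s/2}$. Take a maximal family $\mathcal Y$ of vectors satisfying (9) whose supports pairwise share fewer than $s/2$ points. Then
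$$|\mathcal Y|\ge\tfrac12(N/8s)^{s/2}\ge e^{cd}.$$

If $z$ is the difference of two distinct elements of $\mathcal Y$, then $1\le\|z\|_2\le2$. Write $z=Ax+Pz$. Outside the support of $z$ we have $Ax=-Pz$. Thus (8) and (9) give
$$1\le\langle z,Ax\rangle+\langle z,Pz\rangle\le C\sqrt{N/d}\,\|Pz\|_2 . \tag{10}$$

Define $\psi(v)=\sqrt{N/d}\,\max_{y\in\mathcal Y}|\langle y,v\rangle|$. Its two upper bounds follow from (9) and $\|y\|_1=\sqrt s$. Let $g$ be a standard Gaussian vector in $F$. By (10) and Sudakov's minoration, $\mathbb E\psi(g)\ge c\sqrt d$. By Gaussian concentration, the median $m$ of $\psi(g)$ is also at least $c\sqrt d$.

The inequality of Latała and Oleszkiewicz [15, Theorem 4] states that a $b$-Lipschitz seminorm satisfies
$$\mathbb P(\psi(g)\le tm)\le\tfrac12(2t)^{m^2/(4b^2)},\qquad0\le t\le1 .$$
With $b=3$, we get $\mathbb P(\psi(g)\le t\sqrt d)\le(Ct)^{\kappa d}$ for some $\kappa\in(0,1)$ and all $t>0$. The Gaussian density is at least $c^d$ on $2\sqrt d\,B_F$, and $\operatorname{vol}(\sqrt d\,B_F)\ge c^d$. The volume estimate follows. ∎

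**Proposition 4.2.** *For $N\ge K$, with probability at least $1-\varepsilon$,*
$$\|v\|_2\le K\sqrt{N/L}\,\|v\|_\infty\quad\text{for all }v\in\ker A^T .$$

*Proof.* We may assume that $d/N$ is smaller than a constant depending on $\varepsilon$ and $\mu$. Otherwise $L$ is bounded and the claim is trivial. Put
$$D=\lceil\max(2d/\kappa,\ C_0\log N)\rceil .$$
Then $D/N$ is small and $L_D\ge cL$. Write $A=[A',W]$, where $A'$ has $N-D$ columns and $W$ has $D-d\ge D/2$ columns. Condition on a matrix $A'$ satisfying Lemma 4.1, with the corresponding $F$, $P$ and $\psi$. Then $\ker A^T=F\cap\ker W^T$.

Let $\Lambda=2/\varepsilon$. With probability at least $1-\varepsilon/2$, we have $\|PW\|_{HS}^2\le\Lambda D^2$. For $t\in(0,1/2)$, to be chosen, set
$$U=\{u\in F:\ 1/2\le\|u\|_2\le2,\ \psi(u)\le4t,\ \|W^Tu\|_2\le t\sqrt{2\Lambda D}\}.$$
Suppose that the Hilbert–Schmidt bound holds and that some unit vector $v\in\ker A^T$ has $\psi(v)\le t$. For $h$ uniform in $tB_F$, we have $\mathbb E_h\|W^Th\|_2^2\le t^2\Lambda D$. So at least half of $v+tB_F$ lies in $U$, and
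$$\operatorname{vol}U\ge\tfrac12t^D\operatorname{vol}B_F . \tag{11}$$

Now fix $u\in F$ with $1/2\le\|u\|_2\le2$, and let $X$ be a column of $W$. Under (5), the Kolmogorov–Rogozin inequality [22] gives $\mathbb P(|\langle X,u\rangle|\le r)\le Cr/\|u\|_2$ for all $r\ge\|u\|_\infty$. Since $\|u\|_\infty\le C\sqrt{D/N}$, it follows that
$$\mathbb E\exp(-\langle X,u\rangle^2/r^2)\le Cr\qquad\text{for }r\ge C\sqrt{D/N}.$$
By independence of the columns, $\mathbb P(\|W^Tu\|_2\le r\sqrt{D-d})\le(Cr)^{D-d}$ for such $r$. Taking $r=2t\sqrt\Lambda$ and integrating over $u$, we obtain
$$\mathbb E\operatorname{vol}U\le(Ct^\kappa)^D(C\sqrt\Lambda\,t)^{D-d}\operatorname{vol}B_F .$$
Since $d\le\kappa D/2$, the event (11) has probability at most $2(C\sqrt\Lambda\,t^{\kappa/2})^D$.

Choose $t=t(\varepsilon,\mu)$ so that this is at most $2^{1-D}$. The requirement $r\ge C\sqrt{D/N}$ holds by our assumption on $d/N$. Thus, with probability $1-\varepsilon$, every unit vector $v\in\ker A^T$ satisfies $t<\psi(v)\le\sqrt{N/L_D}\,\|v\|_\infty$. ∎

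From now on $N\le2n$.

**Corollary 4.3.** *Fix $j$. For $N\ge K$, with probability at least $1-\varepsilon$, there is $x$ with*
$$x_j=1,\qquad\|Ax\|_1\le K\sqrt{dN/L}.$$

*Proof.* Let $X$ be column $j$, let $B$ consist of the other columns, and let $P$ be the projection onto $\ker B^T$. By the lower bound in (1), $B$ has full rank with probability close to 1. Given such $B$, we have $\mathbb E\|PX\|_2^2=d+1$. By duality, Proposition 4.2 and Markov's inequality, with probability $1-\varepsilon$,
$$\min_u\|X+Bu\|_1=\max\{\langle X,v\rangle:v\in\ker B^T,\ \|v\|_\infty\le1\}\le K\sqrt{N/L}\,\|PX\|_2\le K\sqrt{dN/L}.\qquad∎$$

**The upper bound in (1).** Take $x$ from Corollary 4.3 with $j=n$, and call the constant there $K_1$. Let $D=\Lambda d$, where $\Lambda\ge2$ will depend on $\varepsilon$ and $\mu$. It suffices to prove that
$$\|x\|_2\ge c\sqrt{N/D}, \tag{12}$$
since then $\lambda(A)\le\|Ax\|_1/\|x\|_2\le Kd/\sqrt L$. For $D>N$, (12) follows from $x_n=1$. So let $D\le N$ and $\eta=D/\sqrt N$.

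Fix $S$ with $|S|\le c_0D$, and write $A_{S^c}=[B,X]$, where $X$ is the last column. By (b) and (c), $\operatorname{tr}Q_B\ge\operatorname{tr}T_A-|S|$. Lemmas 3.4 and 3.1 then give $\|Q_B^{1/2}X\|_2\ge c\sqrt D$ with probability $1-Ce^{-cD}$. For $z=(z',z_n)$ we have $z_nX=A_{S^c}z-Bz'$, and $\|Q_B^{1/2}Bz'\|_2\le\eta\|z'\|_2$ by (a). Hence
$$c\sqrt D\,|z_n|\le\|Q_B^{1/2}A_{S^c}z\|_2+\eta\|z\|_2\quad\text{for all }z. \tag{13}$$

If $D\ge C_0\log N$, take the union bound over all $|S|\le s(D)$. Then apply Lemma 3.5 with $\phi(z)=c\sqrt D|z_n|$, $\beta=1$ and $q=CD/N$, noting that $L_D\le L$.

If $D<C_0\log N$, use (13) with $S=\emptyset$. Lemma 3.4, applied to $B$ with parameter $C_0\log N$, and monotonicity in $\eta$ give $\max_i(Q_B)_{ii}\le CL/N$. So $\|Q_B^{1/2}Ax\|_2\le C\sqrt{L/N}\,\|Ax\|_1$.

In both cases, outside a further event of probability $Ce^{-cD}+CN^{-c}$,
$$c\sqrt D\le C\sqrt{L/N}\,\|Ax\|_1+\eta\|x\|_2\le CK_1\sqrt d+\eta\|x\|_2 .$$
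Choose $\Lambda$ so large that $CK_1\le c\sqrt\Lambda/2$ and $Ce^{-c\Lambda}\le\varepsilon$. This gives (12).

**The lower bound in (2).** By (1), we may assume that $E$ has codimension $d$. Then (3) settles the case $d=1$, and also the case where $M$ is at most a constant multiple of $\sqrt N$. Let $d\ge2$.

Fix $(i,j)$, and let $B$ be $A$ without row $i$. Apply Corollary 4.3 and the lower bound in (1) to $B$. With probability $1-2\varepsilon$, there is a vector $x$, depending only on $B$, such that
$$x_j=1,\qquad\|Bx\|_1\le K\sqrt{dN/L},\qquad\|x\|_2\le K\sqrt{N/d}.$$
Row $i$ is independent of $x$. So by Chebyshev's inequality, outside a further event of probability $\varepsilon$,
$$\Big|\sum_{l\ne j}a_{il}x_l\Big|\le K_2\sqrt N,$$
where $K_2=K_2(\varepsilon,\mu)$. Call the resulting event $G_{ij}$. It does not depend on $a_{ij}$, and $\mathbb P(G_{ij}^c)\le3\varepsilon$.

We need $G_{ij}$ at the position of the largest entry. Enlarge the probability space so that $|a_{ij}|$ is a nondecreasing function of a uniform variable $U_{ij}\in[0,1]$, the pairs $(a_{ij},U_{ij})$ being i.i.d. The variable
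$$V_{ij}=1-\max_{(k,l)\ne(i,j)}U_{kl}$$
satisfies $\mathbb EV_{ij}^2\le2/(Nn)^2$. Hence the probability that $G_{ij}$ fails at the position maximizing $U_{ij}$ is
$$\sum_{i,j}\mathbb E\big[V_{ij}\mathbf 1_{G_{ij}^c}\big]\le Nn\cdot\frac{\sqrt2}{Nn}\sqrt{3\varepsilon}=\sqrt{6\varepsilon}.$$

Suppose that $G_{ij}$ holds at this position, so that $|a_{ij}|=M$, and that $M>2K_2\sqrt N$. Then $y=Ax$ satisfies $|y_i|\ge M/2$ and $\|y\|_1\le|y_i|+K\sqrt{dN/L}$. Consequently,
$$\Delta(E)\ge\frac{\sqrt N\,|y_i|}{|y_i|+K\sqrt{dN/L}}\ge\frac12\min\Big\{\sqrt N,\ \frac M{2K}\sqrt{\frac Ld}\Big\}.$$
Together with (3), this proves the lower bound in (2) and completes the proof of Theorem 1.2. ∎
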